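# A Lower Bound on the Variation of Optimal Plans for a Class of Dynamic Leontief Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $B$ be an irreducible non-negative $N\times N$ matrix, and let $a\ge0$ and $c>0$ be constant vectors. The dynamic Leontief problem is to maximize $\int_0^T az\,dt$ subject to $z\ge0$ and $Bz(t)\le c+\int_0^t z$. Tyndall proved that it has a bounded measurable solution. We show that "bounded measurable" cannot be improved to "piecewise continuous" or to "of bounded variation."

**THEOREM.** *Hypothesis:* The largest Jordan block of $B$ at zero has size $m\ge2$, and either $m$ is even or $B$ has rank $N-1$. *Conclusion:* For each $T>0$ there is an open set of data $(a,c)$, of density one at the Perron vectors of $B$, with the following properties. Every optimal plan has a discontinuity of the second kind. For small $\varepsilon$, every plan within $\varepsilon$ of the optimal value has total variation at least a positive constant times $\log(1/\varepsilon)$.

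For an explicit $3\times3$ matrix of zeros and ones, the same properties hold for every $a\ne0$, every $c$ off the Perron ray, and all sufficiently large $T$. With two goods and $a>0$, all optimal plans are piecewise analytic. An example shows that the logarithm cannot be replaced by a function of faster growth.

## Table of Contents

1. Preface
2. Statement of the Theorems
3. Economic Motivation: Two Examples
4. Some Consequences of Duality
5. Arrival at Full Capacity
6. The Main Lemma
7. Proof of the Lower Bounds
8. Related Results
9. An Application to the Discrete Problems
10. Bibliography

## 1. PREFACE

The duality theorem of Tyndall [1] obtains its solutions as weak\* limits, so they are known only to be bounded and measurable. Yet the steel example solved in [1] has just three analytic pieces. One might expect similar behavior whenever the data are constant, at least in the Leontief model with which [1] ends.

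We show that this expectation fails as soon as there are three goods, and we trace the failure to the Jordan form of the capital matrix. The failure is quantitative: it bounds from below the variation of every nearly optimal plan, including the solutions of the finite programs used in [1].

Section 2 states the two main theorems. Section 3 gives examples and discusses earlier work. Sections 4 and 5 show that, under suitable conditions, an optimal plan reaches full capacity in finite time. Section 6 shows that it must oscillate on every time scale as it does so, and Section 7 completes the proofs. Section 8 shows that the number three and the logarithm are both best possible. Section 9 treats the discrete problems and perturbed matrices.

## 2. STATEMENT OF THE THEOREMS

Quantities are column vectors, prices are row vectors, and $|\cdot|$ is the sum of the absolute values of the components. Relations between measurable functions are understood almost everywhere.

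In the Leontief model of [1, §13], $A$ is a productive consumption matrix, $\bar B$ lists the capital requirements, and $B=\bar B(I-A)^{-1}$. Every non-negative $B$ arises in this way, since one may take $A=0$. Throughout, $N\ge2$, **$B$ is irreducible, and $a\ge0$ and $c>0$ are constant.**

**PRIMAL PROBLEM.** Maximize $\int_0^T az\,dt$ over bounded measurable $z\ge0$ satisfying
$$Bz(t)\le x(t):=c+\int_0^t z .$$

**DUAL PROBLEM.** Minimize $\int_0^T wc\,dt$ over bounded measurable $w\ge0$ satisfying
$$w(t)B\ge p(t):=a+\int_t^T w .$$

By [1, Theorem 1], both problems have solutions and their values are equal. A feasible $z$ is called a *plan*. Its *loss* is the optimal value minus its own value. We write $\operatorname{Var}z$ for the infimum of the total variations of the functions equal to $z$ almost everywhere.

**DEFINITION.** The model $(B,a,c,T)$ *chatters* if both of the following hold.

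1. There is a time $\tau\in(0,T)$ at which no optimal plan has a left limit, even after alteration on a null set.
2. There is a $\mu>0$ such that, for all small $\varepsilon>0$, every plan with loss at most $\varepsilon$ has $\operatorname{Var}z\ge\mu\log(1/\varepsilon)$.

Changing the unit of time multiplies $B$ by a constant. Except in numerical examples, we therefore assume that $B$ has spectral radius one. Fix positive Perron vectors with
$$Bx^*=x^*,\qquad p^*B=p^*,\qquad p^*x^*=1.$$

By a *block* we mean a Jordan block of $B$ for the eigenvalue zero. The *index* $m$ is the size of the largest block, so $m\ge2$ exactly when $\operatorname{rank}B^2<\operatorname{rank}B$. Let $Q$ be the projection onto the kernel of $B^m$ along the range of $B^m$.

**THEOREM 1.**

*Hypothesis:*

- I. The index $m$ is at least $2$.
- II. Either $m$ is even or $\operatorname{rank}B=N-1$.

*Conclusion:* For each $T>0$ there is a $\delta>0$ such that the model chatters whenever $|a-p^*|+|c-x^*|<\delta$ and
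$$|B^{m-1}Qc|>|Qc|^{(m+2)/(m+1)}. \tag{2.1}$$

Condition (2.1) is open. Since $Qx^*=0$ and $B^{m-1}Q\neq0$, it fails on only a fraction $O(\rho^{1/(m+1)})$ of the ball of radius $\rho$ about $x^*$.

For some matrices the data need not be near the Perron vectors.

**THEOREM 2.**

*Hypothesis:* $B$ has only one non-zero eigenvalue, and all blocks have the same even size. This holds in particular whenever $N=3$ and $m\ge2$.

*Conclusion:* If $a\ne0$ and $c$ is not a multiple of $x^*$, then the model chatters for all sufficiently large $T$.

We do not know whether Hypothesis II can be removed from Theorem 1. Nor do we claim that $m\le1$ excludes chattering for all data. Partial converses are given in Section 8.

## 3. ECONOMIC MOTIVATION: TWO EXAMPLES

**EXAMPLE 1.** Let the goods be mills, cranes and buildings. Mills make mills and cranes, cranes put up buildings, and every activity occupies buildings:
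$$z_1+z_2\le x_1,\qquad z_3\le x_2,\qquad z_1+z_2+z_3\le x_3 .$$
The matrix
$$B=\begin{pmatrix}1&1&0\\0&0&1\\1&1&1\end{pmatrix}$$
is irreducible and has rank $2$. Its eigenvalues are $2,0,0$, and $x^*$ is proportional to $(1,1,2)$. Theorem 2 applies. For instance, the model with $c=(1,1,1)$ and $a=(0,1,0)$ chatters for all large $T$.

The cause can be seen informally. Full capacity requires $x_1+x_2-x_3=0$. Apart from idle capacity, the derivative of this imbalance is $x_1-x_2$, whose derivative is $z_1-z_2$. The planner therefore controls only the acceleration of the imbalance, and repeatedly overshoots in correcting it.

Zero entries are not essential. The matrix with rows $(2,2,1)$, $(1,1,2)$, $(1,1,1)$ has rank $2$ and eigenvalues $4,0,0$, so Theorem 2 applies to it too.

**EXAMPLE 2.** Let good 5 equip two parallel supply chains, both of which are needed to produce it:
$$\beta_1z_1+\beta_2z_2\le x_5,\quad \beta_3z_3\le x_1,\quad\beta_4z_4\le x_2,\quad\beta_5z_5\le x_3,\quad\beta_6z_5\le x_4 .$$
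For **every** choice of positive $\beta_i$, the matrix is irreducible and has rank $4$. Its characteristic polynomial is
$$\lambda^2(\lambda^3-\beta_1\beta_3\beta_5-\beta_2\beta_4\beta_6).$$
Hence $m=2$ and Theorem 1 applies. Hypothesis I is exceptional among all matrices, but the pattern of production alone can force it.

**Earlier work.** For *separated* continuous linear programs there are positive results. Pullan [2] obtained piecewise analytic solutions for piecewise analytic data and a bounded feasible region. Shindin and Weiss [3] solve a related class with constant coefficients in finitely many steps. They point out that the Leontief model with optimized capacity lies outside their class.

For the programs of [1], piecewise smoothness with constant data is, as we recall it, the conjecture of Tyndall discussed by Jóhannesson and Hanson [4]. We have not been able to consult [4] and make no assertion about its exact hypotheses. Example 1 rules out any general statement that gives optimal plans one-sided limits everywhere. Singular capital matrices and their index have been studied for the Leontief *equations* [5, 6].

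The mechanism in Example 1 is the one discovered by Fuller [7]. The obstruction to a regular junction with a singular arc of even order goes back to Kelley, Kopp and Moyer [8], and our parity argument is modeled on theirs. Zelikin and Borisov [9] developed the general theory, with economic applications. The closest result we know is that of Manita [10]. She proves arrival in finite time for perturbed Fuller problems of higher order with a scalar control, and chattering for a class of them. Lokutsievskiy and Zelikin [11] construct chattering geodesics for polyhedral norms by building in Fuller's problem. Caponigro, Ghezzi, Piccoli and Trélat [12] give upper bounds for the loss caused by penalizing variation. They also review the exponential decay of the loss with the number of switches in Fuller's problem.

The usual junction theorems do not apply directly here. At full capacity the active constraints are linearly dependent in $z$, and the maximized Hamiltonian is non-smooth in both stocks and prices. There may also be several controls of different orders, and optimal plans are not assumed to be unique. Our proof works directly with the duality gap. It borrows the price-times-stock Lyapunov function of turnpike theory [13] and the idea of the energy method for free boundaries [14].

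## 4. SOME CONSEQUENCES OF DUALITY

For a feasible pair $(z,w)$, put
$$s=x-Bz\ge0,\qquad d=wB-p\ge0,\qquad g=|s|+|d|,\qquad\gamma=dz+ws .$$
Then $(px)'=-\gamma$, and $\int_0^T\gamma=\int_0^T wc-\int_0^T az$. If $w$ is optimal, this integral is the loss of $z$. For an optimal pair, $\gamma=0$.

**LEMMA 1.** There is a constant $C$, depending only on $B$, such that $|z|\le C|x|$ for every plan and $|w|\le C|p|$ for every optimal $w$.

**PROOF.** The first bound holds because each column of $B$ has a positive entry. For the second, pair $w$ with an optimal plan. If $w_i>0$, then $(Bz)_i=x_i>0$, so $B_{ij}z_j>0$ for some $j$. Then $d_j=0$, whence $w_iB_{ij}\le p_j$. ∎

Gronwall's inequality now bounds $x,z,p,w$ in terms of the data.

Assume from here through Section 7 that $m\ge1$. Let $G$ be the Drazin inverse of $B$. It inverts $B$ on the range of $B^m$ and vanishes on the kernel of $B^m$, so that
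$$GB=BG=I-Q,\qquad G^2B=G.$$
Define $\Psi(t)=p(t)Qx(t)$.

**LEMMA 2.** Every feasible pair satisfies $\Psi'=dGx+pGs-\gamma$.

**PROOF.** Substituting $x=Bz+s$ and $p=wB-d$ gives
$$\Psi'=pQz-wQx=-dQz-wQs. \tag{4.1}$$
Moreover,
$$dQz=dz-dG(x-s),\qquad wQs=ws-(p+d)Gs. \tag{4.2}$$
On adding these, the terms $dGs$ cancel. ∎

Call a feasible pair *$K$-interior* on an interval if $|x|,|p|,|z|,|w|\le K$ there and all components of $Gx$ and $pG$ are at least $1/K$. In Sections 4–6, the constants $C$ (large) and $\delta_0$ (small) depend only on $B$ and $K$, and $C$ may change from line to line. For a $K$-interior pair, Lemma 2 gives
$$g/K\le\Psi'+\gamma\le Cg. \tag{4.3}$$
If the pair is also optimal, then $\Psi$ is non-decreasing, and (4.1) gives
$$g\le C(|Qx|+|pQ|). \tag{4.4}$$

Choose a Jordan basis and its dual basis. A block $b$ of size $n$ then has columns $r_1,\dots,r_n$ and rows $\ell_1,\dots,\ell_n$ with
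$$Br_1=0,\quad Br_{i+1}=r_i,\qquad\ell_1B=0,\quad\ell_{i+1}B=\ell_i .$$
Its projection $Q_b=\sum_i r_{n+1-i}\ell_i$ commutes with $B$, and $Q=\sum_bQ_b$. Suppressing the label $b$, write
$$\xi_i=\ell_ix,\qquad\pi_i=pr_i,\qquad u=\ell_nz,\qquad v=wr_n.$$
Then, with $i<n$,
$$\begin{aligned}
\xi_1&=\ell_1s,&\xi_i'&=\xi_{i+1}-\ell_{i+1}s,&\xi_n'&=u,\\
\pi_1&=-dr_1,&-\pi_i'&=\pi_{i+1}+dr_{i+1},&-\pi_n'&=v.
\end{aligned} \tag{4.5}$$
The block contributes $\Psi_b=pQ_bx=\sum_i\xi_i\pi_{n+1-i}$ to $\Psi$.

Put $R_1=|d|(|Qx|+|s|)$ and $R_2=|s|(|pQ|+|d|)$. By (4.5),
$$dQ_bz=-\pi_1u+O(R_1),\qquad wQ_bs=v\xi_1+O(R_2).$$
Combine this with (4.2), and with (4.1), which also holds for $Q_b$. We obtain
$$\begin{aligned}
\textstyle\sum_b\pi_1u&=dGx-dz+O(R_1),\\
-\textstyle\sum_bv\xi_1&=pGs-ws+O(R_2),\\
\Psi_b'&=\pi_1u-v\xi_1+O(R_1+R_2).
\end{aligned} \tag{4.6}$$

**LEMMA 3.** Suppose there is only one block and the pair is optimal and $K$-interior. Wherever $|Qx|+|pQ|$ is sufficiently small, depending on $B$ and $K$, we have $|d|\le C|\pi_1|$, $|s|\le C|\xi_1|$, and
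$$u\operatorname{sgn}\pi_1\ge1/C\ \text{ if }\pi_1\ne0,\qquad -v\operatorname{sgn}\xi_1\ge1/C\ \text{ if }\xi_1\ne0 .$$

**PROOF.** By (4.4) and (4.6), $\pi_1u\ge|d|/(2K)$ and $-v\xi_1\ge|s|/(2K)$. The functions $u,v$ are bounded, and (4.5) gives $|\pi_1|\le C|d|$ and $|\xi_1|\le C|s|$. All four assertions follow. ∎

## 5. ARRIVAL AT FULL CAPACITY

**LEMMA 4.** Let $f_1,\dots,f_n$ be Lipschitz on an interval $J$ of length $h\le1$. Suppose
$$f_1=\varphi_1,\qquad\pm f_i'=f_{i+1}+\varphi_{i+1}\quad(i<n),\qquad|f_n'|\le L,\qquad\sum_i\int_J|\varphi_i|\le E .$$
Then, for every $0<\omega\le h^{n+1}$,
$$|f_i|\le C(L+E/\omega)\,\omega^{1-i/(n+1)}\quad\text{on }J,$$
where $C$ depends only on $n$.

**PROOF.** It suffices to treat a subinterval $[t_0,t_0+k]$ with $k^{n+1}=\omega$. The functions $F_i(y)=k^if_i(t_0+ky)$ satisfy the same hypotheses on $[0,1]$, with $L\omega$ in place of $L$.

Let $P_i$ solve $\pm P_i'=P_{i+1}$ and $P_n'=0$, with $P_i(0)=F_i(0)$. Successive integration gives $|F_i-P_i|\le C(E+L\omega)$. Since $\int_0^1|F_1|\le E$, also $\int_0^1|P_1|\le C(E+L\omega)$. Now $P_1$ is a polynomial of degree less than $n$, and the $P_i$ are its derivatives up to sign. Equivalence of norms bounds every $P_i$, and hence every $F_i$, by $C(E+L\omega)$. ∎

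Apply this to both lines of (4.5), for a $K$-interior pair and a block of size $n$. Let $S=\int_J|s|$ and $D=\int_J|d|$, and suppose $|u|\le L$ on $J$. For $0<\omega'\le\omega\le h^{n+1}$ we get
$$|\Psi_b|\le C\Big(L+\frac S\omega\Big)\Big(1+\frac D{\omega'}\Big)\,\omega\Big(\frac{\omega'}{\omega}\Big)^{1/(m+1)}\quad\text{on }J. \tag{5.1}$$
Now let $n\le k$ and $E=\int_Jg$. Taking $\omega=\omega'=\min(E,h^{k+1})$, or letting $\omega=\omega'\to0$ if $E=0$, gives
$$|\Psi_b|\le C\big(E+E^2/h^{k+1}\big)\quad\text{on }J. \tag{5.2}$$

**LEMMA 5.** Let an optimal pair be $K$-interior on an interval $J$, and let $t<t'$ lie in $J$.

1. If $-1\le\Psi(t)\le\Psi(t')<0$, then $t'-t\le C|\Psi(t)|^{1/(m+1)}$.
2. If $0<\Psi(t)\le\Psi(t')\le1$, then $t'-t\le C\,\Psi(t')^{1/(m+1)}$.
3. If $|\Psi|$ is small enough at both ends of $J$, depending on $B$, $K$ and the length of $J$, then $\Psi=0$ on the middle third of $J$.
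4. On any subinterval of positive length where $\Psi=0$ or $g=0$, we have
$$g=0,\qquad Qx=0,\qquad pQ=0,\qquad z=Gx,\qquad w=pG. \tag{5.3}$$

**PROOF.** For (1), put $h=|\Psi(t)|^{1/(m+1)}$. If $t+h\le t'$, then (5.2) with $k=m$ gives $\int_t^{t+h}g\ge h^{m+1}/C$. By (4.3),
$$|\Psi(t+h)|\le(1-1/C)|\Psi(t)|.$$
Repeat this step from $t+h$. The step lengths decrease geometrically. Since $\Psi(t')\ne0$, the process passes $t'$ after finitely many steps, and summing their lengths proves (1).

The same argument, run backward from $t'$, proves (2). Part (3) follows from (1), (2) and the monotonicity of $\Psi$.

In (4), $\Psi=0$ implies $g=0$ by (4.3). Then (4.5) shows successively that all $\xi_i$ and $\pi_i$ vanish. Hence $Qz=(Qx)'=0$ and $z=GBz=Gx$. Likewise $w=pG$. ∎

For the rest of this section, fix an optimal pair that is $K$-interior on $[0,T]$. Call $\tau>0$ an *entry time* if (5.3) holds on $[\tau,\tau+h_0]$ for some $0<h_0\le\frac12$, while
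$$E(\theta):=\int_{\tau-\theta}^{\tau}g>0\qquad(0<\theta\le\tau).$$

Let $\theta\le\min(\tau,1)$. By (4.3), $E(\theta)/K\le-\Psi(\tau-\theta)\le CE(\theta)$. Lemma 5 therefore gives
$$E(\theta)\ge\theta^{m+1}/C. \tag{5.4}$$
Lipschitz continuity and (4.4) give
$$|Qx|+|pQ|+g\le C\theta\quad\text{on }[\tau-\theta,\tau]. \tag{5.5}$$
For a block of size $m$, integrating (4.5) backward from $\tau$ gives
$$|\xi_i|+|\pi_i|\le C\big(\theta^{m+1-i}+E(\theta)\big)\quad\text{on }[\tau-\theta,\tau]. \tag{5.6}$$

Call the blocks of size $m$ *long* and the others *short*. Let $\Psi_0$ be the sum of the $\Psi_b$ over the short blocks. The next lemma shows that the long blocks set the rate of arrival.

**LEMMA 6.** Let $\tau$ be an entry time. Suppose that either

- (a) all blocks are long and $0<\theta\le\min(\tau,\delta_0)$, or
- (b) $\tau\le\delta_0$, $E(\tau)\le\delta_0\tau^m$, and $0<\theta\le\tau/2$.

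Then
$$E(\theta)\le C\theta^{m+1},\qquad\int_{\tau-\theta}^\tau|d|\ge\theta^{m+1}/C. \tag{5.7}$$

**PROOF.** By (5.6) and the bound $E(\theta)\le C\theta$, the long blocks contribute at most $C(\theta^{m+1}+\theta E(\theta))$ to $|\Psi(\tau-\theta)|$. For $\theta\le\min(\tau,\delta_0)$ we can absorb the second term and obtain
$$E(\theta)\le C_1\theta^{m+1}+C_1|\Psi_0(\tau-\theta)|.$$
This proves the first inequality in case (a).

In case (b), call $\theta$ *good* if $E(\theta)\le2C_1\theta^{m+1}$. Suppose that $\theta$ is not good and that $h=E(\theta)^{1/m}\le\theta$. Then $h^m\le2C_1|\Psi_0(\tau-\theta)|$. Applying (5.2) with $k=m-1$ on $[\tau-\theta,\tau-\theta+h]$ gives
$$E(\theta-h)\le(1-1/C)E(\theta).$$

Start at some $\theta_0\le\tau$ and repeat the step $\theta\mapsto\theta-h$ as long as $\theta$ is not good. The total displacement is at most $CE(\theta_0)^{1/m}$. For a suitable constant $\delta_1$, this is at most $\theta_0/2$ whenever $E(\theta_0)\le\delta_1\theta_0^m$. In that case, because $E(\theta_0/2)>0$, the process stops at a good point of $[\theta_0/2,\theta_0]$. Therefore
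$$E(\theta_0/2)\le2C_1\theta_0^{m+1}\le\delta_1(\theta_0/2)^m,$$
provided $\delta_0$ is small enough. Taking also $\delta_0\le\delta_1$, we may apply this successively to $\theta_0=\tau,\tau/2,\tau/4,\dots$. Since $E$ is monotone, the first inequality follows.

For the second inequality, suppose $\int_{\tau-\theta}^\tau|d|\le\lambda\theta^{m+1}$ with $0<\lambda\le1$. Use (5.1) on $[\tau-\theta,\tau]$ with $\omega=\theta^{m+1}$ and $\omega'=\lambda\omega$. It gives
$$E(\theta)\le K|\Psi(\tau-\theta)|\le C\lambda^{1/(m+1)}\theta^{m+1}.$$
By (5.4), $\lambda\ge1/C$. ∎

## 6. THE MAIN LEMMA

**LEMMA 7.** Let $(z,w)$ be an optimal pair with entry time $\tau$. Assume that $(\tilde z,w)$ is $K$-interior on $[0,T]$ for every plan $\tilde z$ of sufficiently small loss. Assume also one of the following:

- (i) $m$ is even and (5.7) holds for all small $\theta$;
- (ii) $m$ is odd, there is only one block, $\tau\le\delta_0$, and $|Qc|\le\delta_0\tau$.

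Then there is a $\kappa\in(0,\frac12)$, with $\kappa<\tau$, having the following property. If $0<\theta\le\kappa$ and a plan $\tilde z$ has loss at most $\theta^{(m+1)^2}$, then the essential oscillation of $\tilde z$ on $[\tau-\theta,\tau-\kappa\theta]$ is at least $\kappa$. Consequently the model chatters.

**PROOF.** We first derive the last assertion. The intervals $[\tau-\kappa^j,\tau-\kappa^{j+1}]$, $j\ge1$, do not overlap. A plan with loss at most $\varepsilon$ oscillates by at least $\kappa$ on each of them for which $\kappa^{j(m+1)^2}\ge\varepsilon$. This gives the logarithmic bound. An optimal plan oscillates on all of them, so it has no left limit at $\tau$.

Now suppose that no such $\kappa$ exists. Then there is a sequence of triples $(\kappa,\theta,\tilde z)$, with $\theta\le\kappa\to0$, such that $\tilde z$ has loss $\varepsilon\le\theta^{(m+1)^2}$ and oscillation less than $\kappa$ on
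$$W=[\tau-\theta,\tau-\kappa\theta].$$
The symbols $O$ and $o$ refer to this sequence. Tildes mark quantities belonging to the pair $(\tilde z,w)$. Put $J=[\tau-\theta,\tau]$. Note that (5.7) holds in case (ii) as well, by Lemma 6(a).

*Step 1: the plan $\tilde z$ has little idle capacity.* On $[\tau,\tau+h_0]$ the components of $w=pG$ are at least $1/K$. Hence $\int_\tau^{\tau+h_0}|\tilde s|\le K\varepsilon$. Lemma 4 on this interval, with $\omega=\theta^{(m+1)^2}$, gives
$$Q\tilde x(\tau)=O(\theta^{m+1}). \tag{6.1}$$

Next put $\omega'=\theta^{m+1}$ and $\omega=\omega'+\int_J|\tilde s|$. Both tend to zero, so (5.1) applies on $[\tau-\theta,\tau+h_0]$. It gives $|\tilde\Psi|\le C\omega(\omega'/\omega)^{1/(m+1)}$ there. Since $\tilde\Psi(\tau)=0$, integrating (4.3) over $J$ yields
$$\omega\le\omega'+K\varepsilon+C\omega(\omega'/\omega)^{1/(m+1)}.$$
As $\varepsilon\le\omega'$, the ratio $\omega'/\omega$ is bounded away from zero. Thus
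$$\int_J|\tilde s|=O(\theta^{m+1}). \tag{6.2}$$

Write $f_1\approx f_2$ if $\int_J|f_1-f_2|=o(\theta^{m+1})$. By (5.5) and (6.1), $\tilde R_1+\tilde R_2\le C\theta(|d|+|\tilde s|)$ on $J$. Hence $\tilde R_1$ and $\tilde R_2$ are $\approx0$. So are $d\tilde z$ and $w\tilde s$, whose integrals are at most $\varepsilon$.

*Step 2: the short blocks drop out.* Consider a block of size $n<m$. Lemma 4 and (6.2) give
$$\tilde\xi_n=O\big(\theta^{(m+1)/(n+1)}\big)=o(\theta)\quad\text{on }J.$$
Its derivative $\tilde u$ has oscillation $o(1)$ on $W$, and $W$ has length at least $\theta/2$. Therefore $L:=\operatorname{ess\,sup}_W|\tilde u|\to0$. Since $|\pi_1|\le C|d|$ and $E(\kappa\theta)=o(\theta^{m+1})$, it follows that $\pi_1\tilde u\approx0$.

Fix $M\ge1$. Because $n<m$, we may eventually apply (5.1) on $W$ with $\omega=M\theta^{m+1}$ and $\omega'=\theta^{m+1}$. This gives
$$|\tilde\Psi_b|\le C(L+1/M)\,M^{m/(m+1)}\,\theta^{m+1}\quad\text{on }W.$$
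Since $L\to0$ and $M$ is arbitrary,
$$\sup_W|\tilde\Psi_0|=o(\theta^{m+1}). \tag{6.3}$$

Collect the quantities $\tilde u$, $v$, $\tilde\xi_1$, $\pi_1$ of the long blocks into vectors $U$, $V$, $Y$, $\Pi$, respectively. Then (4.6) reduces to
$$\Pi\cdot U\approx dG\tilde x,\qquad -V\cdot Y\approx pG\tilde s-\tilde\Psi_0' . \tag{6.4}$$

*Step 3: passage to the limit.* From now on regard all functions as functions of $\sigma=\tau-t$. Let $\mathcal I^m$ denote $m$-fold integration from $0$.

The functions $U$ and $V$ are bounded, and the oscillation of $U$ on $W$ tends to zero. Along a subsequence, therefore, $U(\theta y)$ converges in $L^1(0,1)$ to a constant vector $U_\infty$, and $V(\theta y)$ converges weak\* to some $V_\infty(y)$. Integrate (4.5), using (5.7), (6.1) and (6.2). Uniformly for $0\le y\le1$,
$$\theta^{-m}Y(\theta y)\to\frac{(-y)^m}{m!}\,U_\infty,\qquad\theta^{-m}\Pi(\theta y)\to F(y):=\mathcal I^mV_\infty(y).$$

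Integrate the first relation of (6.4) and divide by $\theta^{m+1}$. Since $dG\tilde x\ge|d|/K$, (5.7) gives
$$\int_0^1F\cdot U_\infty\,dy>0. \tag{6.5}$$

Multiply the second relation by $\chi(\sigma/\theta)$, where $\chi\ge0$ is smooth with compact support in $(0,1)$, and integrate. The term containing $\tilde\Psi_0'$ is $o(\theta^{m+1})$, by integration by parts and (6.3). The term containing $pG\tilde s$ is non-negative. Hence
$$-\int_0^1\chi(y)(-y)^m\,V_\infty\cdot U_\infty\,dy\ge0$$
for every such $\chi$. That is,
$$(-1)^m\,V_\infty\cdot U_\infty\le0. \tag{6.6}$$

If $m$ is even, (6.6) gives $F\cdot U_\infty\le0$, contrary to (6.5). This settles case (i).

*Step 4: case (ii).* All four vectors are now scalars, and $U_\infty\ne0$ by (6.5). Changing the signs of all the $r_i$ and $\ell_i$ if necessary, assume $U_\infty>0$. Then $V_\infty\ge0$ by (6.6), so $F$ is non-negative and non-decreasing.

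Since $\tau\le\delta_0$, (5.5) makes Lemma 3 applicable for $0\le\sigma\le\tau$. In particular $|d|\le C|\pi_1|$, so (5.7) gives $\int_0^yF>0$ for every $y>0$. Thus $F>0$ on $(0,1]$. For any fixed $\lambda\in(0,1)$ we therefore have, eventually,
$$\pi_1>0\quad\text{for }\lambda\theta\le\sigma\le\theta. \tag{6.7}$$

We show that this sign persists back to the initial time. For the optimal pair itself, (4.5) and Lemma 6(a) give
$$-\xi_1=\mathcal I^mu+O(\sigma^{m+1}),\qquad\pi_1=\mathcal I^mv+O(\sigma^{m+1})\qquad(0\le\sigma\le\tau),$$
with constants depending only on $B$ and $K$. If $|f|\le C$ on $[0,\sigma]$ and $f\ge1/C$ on $[\sigma_0,\sigma]$, then
$$\mathcal I^mf(\sigma)\ge\frac{(\sigma-\sigma_0)^m}{C\,m!}-C\sigma_0\sigma^{m-1}.$$
Combine these estimates with Lemma 3. If $\delta_0$ is small, there is a constant $R>1$ such that, whenever $0<R\sigma_0\le\sigma\le\tau$,

- $\pi_1>0$ on $[\sigma_0,\sigma)$ implies $\xi_1(\sigma)<0$;
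- $\xi_1<0$ on $[\sigma_0,\sigma)$ implies $\pi_1(\sigma)>0$.

Take $\lambda=R^{-2}$ in (6.7), and suppose $\pi_1$ has a first zero $\sigma_1$ in $(\theta,\tau]$. The first implication gives $\xi_1<0$ on $[\theta/R,\sigma_1]$. The second then gives $\pi_1(\sigma_1)>0$, which is absurd.

Hence $\pi_1>0$, and so $u\ge1/C$, throughout $[\lambda\theta,\tau]$. Letting $\theta\to0$, we find
$$|\ell_mc|=\Big|\int_0^\tau u\Big|\ge\tau/C.$$
But $|\ell_mc|\le C|Qc|\le C\delta_0\tau$. For small $\delta_0$ this is a contradiction. ∎

## 7. PROOF OF THE LOWER BOUNDS

In Lemma 8 and the proof of Theorem 1, constants depend only on $B$ and $T$.

**LEMMA 8.** There is a $K$ such that the following holds for all small $\delta$. Let $|a-p^*|+|c-x^*|\le\delta$, let $w$ be optimal, and let $z$ have loss at most $\delta$. Then $(z,w)$ is $K$-interior on $[0,T]$ and $\int_0^Tg\le C\delta$. If $z$ is optimal, then (5.3) holds on $[T/3,2T/3]$.

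**PROOF.** Lemma 1 bounds $x,z,p,w$. Put $\bar x=e^tx^*$, $\bar p=e^{T-t}p^*$, and $\Phi=(p-\bar p)(x-\bar x)$. Since $(\bar px)'=-\bar ps$ and $(p\bar x)'=-d\bar x$,
$$\Phi'=\bar ps+d\bar x-\gamma .$$
Both $\Phi(0)$ and $\Phi(T)$ are $O(\delta)$, so $\int_0^Tg\le C\delta$. Next,
$$(Gx)'=G(Gx)-G^2s,\qquad(pG)'=-(pG)G-dG^2 .$$
The functions $\bar x$ and $\bar p$ solve the corresponding homogeneous equations. Gronwall's inequality gives $|Gx-\bar x|+|pG-\bar p|\le C\delta$, so the pair is $K$-interior.

Finally, $Qx^*=0$ and $p^*Q=0$, so $\Psi(0)$ and $\Psi(T)$ are $O(\delta)$. The last assertion follows from Lemma 5. ∎

**PROOF OF THEOREM 1.** Take an optimal pair. By Lemma 8 there is a least $\tau\le T/3$ such that $g=0$ on $[\tau,2T/3]$. Put $\eta=|Qc|=O(\delta)$. By (2.1), $\eta>0$, whereas $Qx(\tau)=0$. Thus $\tau>0$, and $\tau$ is an entry time. Lemma 5 gives $\tau\le C\delta^{1/(m+1)}$.

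By (5.4) and (5.5),
$$\tau^{m+1}/C\le E(\tau)\le K\,|p(0)Qc|\le C\tau\eta .$$
Therefore $\tau\le C\eta^{1/m}$ and $E(\tau)\le C\eta^{(m+1)/m}$.

On the other hand, $B^{m-1}Qc$ is the sum of the vectors $(\ell_1c)\,r_1$ over the long blocks. So (2.1) and (5.6) give
$$\eta^{(m+2)/(m+1)}\le C\big(\tau^m+E(\tau)\big).$$
Since $(m+1)/m>(m+2)/(m+1)$, the term $E(\tau)$ can be absorbed when $\delta$ is small. Thus $\tau^m\ge\eta^{(m+2)/(m+1)}/C$. Because $m\ge2$, the three quantities
$$\tau,\qquad E(\tau)/\tau^m,\qquad\eta/\tau$$
all tend to zero uniformly as $\delta\to0$. Choose $\delta$ so that they are at most $\delta_0$.

If $m$ is even, apply Lemma 6(b) and Lemma 7(i). If $m$ is odd, Hypothesis II says that there is only one block, and Lemma 7(ii) applies. In both cases Lemma 8 supplies the required $K$-interiority. ∎

**PROOF OF THEOREM 2.** Here $G=x^*p^*$. For an optimal pair, put $X=p^*x$ and $P=px^*$. Both are positive, and $Gx=Xx^*$ and $pG=Pp^*$. We have $X'=X-p^*s$ and $P'=-P-dx^*$, and $px$ is a positive constant. Hence
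$$\Big(\log\frac{PX}{px}\Big)'=-\frac{p^*s}{X}-\frac{dx^*}{P}.$$
At $t=0$, the ratio $PX/(px)$ is at most $(p^*c)\max_i(x_i^*/c_i)$. At $t=T$, it is at least $(ax^*)/\max_i(a_i/p_i^*)$. Thus the integral of $p^*s/X+dx^*/P$ over $[0,T]$ is bounded independently of $T$. On some interval $J=[t_0,t_0+1]$ its integral is $O(1/T)$.

Divide the primal quantities by $X(t_0)$ and the dual quantities by $P(t_0+1)$. The result is an optimal pair for rescaled data. By Lemma 1, it is $K$-interior on $J$ with $K$ depending only on $B$, and it satisfies $\int_Jg=O(1/T)$. By (5.2), $\Psi=O(1/T)$ on $J$. For large $T$, Lemma 5 gives (5.3) on the middle third of $J$.

Fix such a $T$ and return to the original pair. Extend the interval on which $g=0$ as far to the left as possible. Its left end $\tau$ is positive, because $Qc=c-(p^*c)x^*\ne0$. So $\tau$ is an entry time.

Every plan $\tilde z$ satisfies $G\tilde x\ge(p^*c)x^*$, and also $pG\ge(ax^*)p^*$. Hence all the pairs $(\tilde z,w)$ are $K'$-interior on $[0,T]$ for a single $K'$. Lemma 6(a) and Lemma 7(i) now apply. ∎

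## 8. RELATED RESULTS

We first show that three goods are necessary under our standing assumptions, when $a>0$.

**THEOREM 3.** If $N=2$ and $a>0$, then every optimal plan is piecewise analytic with finitely many pieces.

**PROOF.** For an optimal pair, $x>0$, $p>0$ and $\gamma=0$. So $z(t)$ and $w(t)$ solve the static program
$$\max\{p(t)z:\ z\ge0,\ Bz\le x(t)\}$$
and its dual.

Suppose $B$ is singular. Then $B=G=x^*p^*$, the pair is $K$-interior for some $K$, and $\Psi=\xi_1\pi_1$ is non-decreasing. Where $\Psi=0$ we have $z=Gx$. On each of the at most two remaining intervals, $\xi_1$ and $\pi_1$ keep their signs. There a fixed index $i$ minimizes $x_i/x_i^*$, and a fixed index $j$ strictly maximizes $p_j/p_j^*$. Only activity $j$ is used, at the rate $x_i/B_{ij}$. Thus $x$ solves a linear equation with constant coefficients on each piece.

Suppose $B$ is non-singular. Let $Z_x$ be the closed set of times at which $x$ is proportional to a column of $B$. Let $Z_p$ be the closed set at which $p$ is proportional to a row. Outside $Z_x\cup Z_p$ both static programs are non-degenerate. The optimal basis is then locally constant, and again $x$ solves a linear equation with constant coefficients. It remains to show that $Z_x$ and $Z_p$ are finite.

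At a time in $Z_x$, the point $B^{-1}x$ lies on an axis, so all vertices of the primal region lie on the axes. If the primal solution at that time is unique, it is a non-zero point of an axis, and solutions at nearby times are close to it. Hence $x_2/x_1$ is strictly monotone nearby. If it is not unique, then the edge joining the two axes is optimal, and the time lies in $Z_p$. The corresponding statements hold for $Z_p$, the dual solution and $p_2/p_1$.

At such times the two solutions cannot both be non-unique. Otherwise there would be optimal $z>0$ and $w>0$, and complementarity would force $z=B^{-1}x$, which lies on an axis.

Suppose $Z_x$ accumulates at $t_0$ from one side. At the nearby times of $Z_x$, the ratio $x_2/x_1$ has the same value as at $t_0$. So the primal solution at $t_0$ is not unique. Then $t_0\in Z_p$, the dual solution is unique, and $p_2/p_1$ is strictly monotone near $t_0$.

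At all nearby times of $Z_x$ on the given side, the primal region is a multiple of the region at $t_0$, and $p$ selects its vertex on one and the same axis. Thus $x_2/x_1$ crosses its value at $t_0$ strictly, and in the same direction, every time it attains that value. A continuous function cannot do this twice on an interval. So $Z_x$ is finite, and the same argument applies to $Z_p$. ∎

The next proof uses a simple *shrinking principle*. If $z\ge0$ violates each constraint by at most $\varepsilon$, and $\lambda=\varepsilon/\min_ic_i\le1$, then $(1-\lambda)z$ is a plan.

**THEOREM 4.**

*Hypothesis:* $\operatorname{rank}B=N-1$. The ratios $(r_1)_j/x_j^*$ attain their maximum at only one index and their minimum at only one index. The same holds for the ratios $(\ell_1)_i/p_i^*$.

*Conclusion:* For each $T$, and all $(a,c)$ sufficiently near $(p^*,x^*)$:

1. If $m=1$, every optimal plan has at most three analytic pieces.
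2. If $m=2$, there are plans with loss at most $\varepsilon$ and variation $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

**PROOF.** Take an optimal pair. By Lemmas 8 and 4 and by (4.4), $|Qx|+|pQ|+g$ tends to zero uniformly as the data approach $(p^*,x^*)$. So Lemma 3 applies on all of $[0,T]$. From $z=G(x-s)+Qz$, $w=(p+d)G+wQ$ and (4.5),
$$z=e^tx^*+ur_1+o(1),\qquad w=e^{T-t}p^*+v\ell_1+o(1).$$

If $\pi_1\ne0$, then $d\ne0$, so some $z_j$ vanishes. Since $z\ge0$ and $u\operatorname{sgn}\pi_1\ge1/C$, this $j$ is the unique minimizer of $(\operatorname{sgn}\pi_1)(r_1)_j/x_j^*$. Similarly, if $\xi_1\ne0$, then $s$ is supported on one extremal index $i$, determined by $\operatorname{sgn}\xi_1$. The extremal components $(r_1)_j$ and $(\ell_1)_i$ are non-zero, because $p^*r_1=\ell_1x^*=0$.

It follows that the conditions $Bz+s=x$, $z_j=0$, and $s_k=0$ for $k\ne i$ determine $z$ linearly in terms of $x$. So $z$ is analytic, with uniformly bounded derivative, on every interval where $\xi_1\pi_1\neq0$.

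If $m=1$, then $\Psi=\xi_1\pi_1$ is monotone, and (1) follows from Lemma 5.

Let $m=2$, and let $[\tau,\tau']$ be the zero set of $\Psi=\xi_1\pi_2+\xi_2\pi_1$. Consider the times on one side of this interval whose distance from it lies between $\theta$ and $2\theta$. There $|\Psi|\ge\theta^3/C$ by Lemma 5, and $|\xi_1|+|\pi_1|\le C\theta^2$ by (4.4) and (4.5).

Suppose $\xi_1$ has two zeros there, a distance $h$ apart. By Lemma 3, $\xi_1'=\xi_2+\beta(t)\xi_1$ with $\beta$ bounded. An integrating factor shows that $\xi_2$ vanishes between the two zeros. At either zero, therefore, $|\Psi|=|\xi_2\pi_1|\le Ch\theta^2$, whence $h\ge\theta/C$. The same argument applies to $\pi_1$.

Each such range of times thus contains boundedly many pieces. Hence $z$ has variation $O(\log(1/\varepsilon))$ outside the $\varepsilon$-neighborhoods of $\tau$ and $\tau'$. Replace $z$ by zero on these neighborhoods and apply the shrinking principle. The resulting plan has loss $O(\varepsilon)$, and rescaling $\varepsilon$ proves (2). ∎

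**EXAMPLE 3.** Let $B_{ij}=16+\alpha_i\beta_j$, with $\alpha=(1,2,-3)$ and $\beta=(5,-4,-1)$. This matrix is positive, has rank $2$, and has eigenvalues $48,0,0$. Both Perron vectors have equal components, and $\alpha$ and $\beta$ span the right and left kernels. Theorems 1 and 4 both apply. On an open set of data, the least variation compatible with loss $\varepsilon$ is therefore exactly of order $\log(1/\varepsilon)$.

## 9. AN APPLICATION TO THE DISCRETE PROBLEMS

For our data, the problem $P^n$ of [1, §8] is to maximize $\sum_{k=0}^naz^k$ over vectors $z^k\ge0$ satisfying
$$Bz^k\le c+\frac Tn\sum_{\nu<k}z^\nu,\qquad k=0,\dots,n.$$
By [1, Lemma 9], its feasible vectors are bounded uniformly in $n$. A uniform bound on the variation of its solutions would allow Helly's selection theorem to replace weak\* compactness in [1]. No such bound holds in general.

**THEOREM 5.** Suppose the model chatters, as it does under the conditions of Theorems 1 and 2. Then there is a $\mu'>0$ with the following properties.

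1. For all large $n$, every solution of $P^n$ satisfies $\sum_k|z^{k+1}-z^k|\ge\mu'\log n$.
2. For all small $\varepsilon>0$, if $B'\ge0$ differs from $B$ by at most $\varepsilon$ in each entry, then every optimal plan of $(B',a,c,T)$ has variation at least $\mu'\log(1/\varepsilon)$.

**PROOF.** Let $v^*$ be the optimal value of the continuous problem.

For (1), average an optimal plan over each grid interval, and take the last vector to be zero. These vectors violate the constraints of $P^n$ by $O(1/n)$. The shrinking principle applies equally to $P^n$, so $T/n$ times the value of $P^n$ is at least $v^*-O(1/n)$.

Now take any solution of $P^n$. Its step function, equal to $z^k$ on $[kT/n,(k+1)T/n)$, is a plan, because $c$ is constant and $z^k\ge0$. The omitted last vector contributes only $O(1/n)$ to the scaled value. So this plan has loss $O(1/n)$, and (1) follows.

For (2), the plans of both models are uniformly bounded when $\varepsilon$ is small. A plan of either model therefore violates the constraints of the other by $O(\varepsilon)$. By the shrinking principle, the two optimal values differ by $O(\varepsilon)$. An optimal plan for $B'$, multiplied by $1-O(\varepsilon)$, is then a plan for $B$ with loss $O(\varepsilon)$. This proves (2). ∎

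Perturbing the capital matrix of Example 1 to make it non-singular therefore does not restore any uniform bound on the variation of optimal plans.
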